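\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\mE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Ber}{\mathrm{Ber}}

\title{\bf Nonparametric Detection of Arbitrary Structures over Networks at the Oracle Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Detection of an anomalous structure in a network is studied when the typical distribution $p$ and the anomalous distribution $q$ are both unknown and the candidate structures form an arbitrary family of sets of nodes. A single test is constructed whose type I error is controlled under every null distribution. If the candidates have equal size and the chi-square divergences between $p$ and $q$ are finite, this test is consistent whenever some equally valid test designed for $(p,q)$ is consistent after erasure of an arbitrarily small fixed fraction of the samples. Thus, for every geometry, ignorance of the distributions does not change the detection threshold, not even its constant. The comparison holds at every network size, with constants that depend neither on the size nor on the geometry. Examples show that none of the three qualifications can be removed. For candidates of different sizes, a modified oracle is shown to determine the threshold, and the existence of a universally consistent test is characterized for all families by one problem about biased coins. The main tool is a dimension-free maximal inequality over memoryless channels.
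\end{abstract}

\section{Introduction}

Each of the $n$ nodes of a network takes one sample. Either all samples come from a distribution $p$, or the nodes of some set $S$ draw their samples from another distribution $q$. The set $S$ belongs to a known family $\cS$, which describes the geometry of a possible anomaly. It may consist of segments of a sequence, regions of a sensor field, paths in a graph, or blocks of a matrix. The task is to decide whether an anomalous set is present.

Most of the theory of this problem takes $p$ and $q$ to be known. Zou, Liang and Poor \cite{ZLP} posed the version in which both are arbitrary and unknown. For intervals, disks and rectangles they analyzed a scan based on the maximum mean discrepancy, and found that it requires the same order of minimum size as is forced by Gaussian examples. Behind these results lies a general question: how much harder is detection when the distributions are unknown?

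The usual way to answer such a question is to compute the parametric threshold for one geometry, and then to match it by a nonparametric scan. This cannot work for all geometries. Scans are not optimal in general \cite{ACHZ,ABDL}, and for most families the threshold has never been computed. Nor is it enough to run the optimal test for every pair in a fine grid. Even on a finite alphabet this multiplies the bound on the type I error by a power of $n$, whereas the optimal error may tend to zero arbitrarily slowly.

In this paper we answer the question for all families at once, by comparing the two problems without solving either. The test scans over \emph{channels} that might convert the data into samples from a few reference distributions. We show that the cost of this scan does not grow with the network.

We write $r^n$ for a product measure, $D(\cdot\|\cdot)$ for relative entropy, $\chi^2(\cdot\|\cdot)$ for chi-square divergence, and $\Ber(t)$ for a Bernoulli distribution. A channel (Markov kernel) $K$ acts on measures as $rK$ and on functions as $Kf$. Logarithms are natural.

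\subsection{Main Contributions}

The main result, Theorem~\ref{thm:main}, compares one nonparametric test with all tests designed for particular distributions, which we call oracles. If an oracle with slightly less informative samples has type I error $\alpha\beta^{C}$ and type II error $\beta$, then our test has level $\alpha$ and type II error at most $18\beta$. The constant $C$ does not depend on $n$ or $\cS$. This has the following consequences.
\begin{itemize}
\item For every family of sets of equal size, the nonparametric and oracle thresholds coincide, provided the chi-square divergences are finite (Theorem~\ref{thm:opt}).
\item For sets of different sizes this is false, because an oracle can read the size of $S$ from the histogram of the data (Proposition~\ref{prop:sizes}). Once this information is removed, the thresholds coincide again (Theorem~\ref{thm:sizes}).
\item For every family, a universally consistent test in the sense of \cite{ZLP} exists if and only if an explicit binary problem with known parameters is solvable (Theorem~\ref{thm:univ}).
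\item Sharp results for models in which even the null distribution is known carry over to the nonparametric test. They do so for every family of sets of size $O(\sqrt n)$, and under an explicit condition for larger sets (Theorem~\ref{thm:par}).
\end{itemize}
These results are information-theoretic. The constants are large, and the test is not claimed to be computationally efficient.

\subsection{Related Work}

Parametric thresholds are known, exactly or approximately, for geometric objects and clusters \cite{ADH,ACD}, paths \cite{ACHZ} and submatrices \cite{BI}. Arbitrary families of sets of equal size were studied in the Gaussian model in \cite{ABDL}.

The closest work besides \cite{ZLP} concerns distribution-free scans. A permutation scan for binary spatial data was analyzed in \cite{Wal}. Arias-Castro, Castro, T\'anczos and Wang \cite{ACTW} showed that a permutation scan for intervals attains the oracle constant in natural exponential families, and that a rank scan loses a factor of about $1.023$ in the Gaussian model. They indicated extensions to classes with suitable approximating nets. Submatrices were treated in \cite{AL}, and sparse anomalies in \cite{SCA}. These analyses use the particular geometry, and assume that anomalous samples tend to be larger than typical ones. We use neither.

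Matching an oracle with one procedure is a classical aim, pursued for rank tests \cite{Haj} and, at the level of error exponents, in universal testing and decoding \cite{Hoe,FL}. For error exponents a polynomial factor is harmless, but here it is not.

Two ingredients of the proof have clear antecedents. Lemma~\ref{lem:ln} is a version for tests of the known tensorization of the less noisy order on channels, and of its description by chi-square divergences \cite{MP,PW}. The resulting role of Fisher information for weak signals also appears in \cite{PW}. Dimension-free maximal inequalities are known for symmetric Markov semigroups \cite{Ste} and for spherical means on the cube \cite{HKS}, and the use of complex parameters to prove them goes back to Stein \cite{Ste}. Lemma~\ref{lem:max} takes the supremum over all noisy channels compatible with the observed histogram, and holds under every i.i.d.\ input. We have not found this inequality, or its use for adaptation, in the literature.

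\subsection{Organization of the Paper}

Section~\ref{sec:model} states the problem and introduces the comparison of channels. Section~\ref{sec:main} presents the test and its optimality for structures of equal size. Section~\ref{sec:gen} treats different sizes, universal consistency and parametric models. Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Problem Statement and Preliminaries}\label{sec:model}

\subsection{Problem Statement}

The samples $Y_1,\dots,Y_n$ are independent and take values in a standard Borel space with at least two points. Let $\cS=\cS_n$ be a family of nonempty proper subsets of $\{1,\dots,n\}$. Under $H_0$ the samples have a common distribution. Under $H_1$ their law is $P_S^{p,q}$ for some $S\in\cS$, which means that $Y_i\sim q$ for $i\in S$ and $Y_i\sim p$ for $i\notin S$.

A test $\phi$ is a measurable function of the samples with values in $[0,1]$, the probability of deciding $H_1$. It has \emph{level} $\alpha$ if $\mE_{r^n}\phi\le\alpha$ for every distribution $r$. Its type II error is
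\[
e(\phi;p,q)=\max_{S\in\cS}\mE_{P_S^{p,q}}(1-\phi).
\]

\begin{definition}
A sequence of tests $\phi_n$ is \emph{consistent at} $(p,q)$ if $\mE_{p^n}\phi_n+e(\phi_n;p,q)\to0$. It is \emph{universally consistent} if this holds for all $p\ne q$. It is \emph{valid} if it has levels $\alpha_n\to0$.
\end{definition}

Put $m_t=(1-t)p+tq$. If all sets have size $k$, the pooled distribution of the samples under $H_1$ is $m_{k/n}$. A test of level $\alpha$ must in particular have type I error at most $\alpha$ under $m_{k/n}^n$. We ask the oracle to guard against this one null distribution only.

To include sets of different sizes, we equalize them at random. Fix $\sigma\in(0,1)$. For $S\in\cS$ with $s=|S|/n$, define
\begin{equation}\label{eq:pad}
\begin{aligned}
&u=\frac{\sigma-s}{1-s},&&\theta_i=1\text{ on }S,&&\theta_i=u\text{ off }S,&&\text{if }s\le\sigma,\\
&u=\frac{s-\sigma}{s},&&\theta_i=1-u\text{ on }S,&&\theta_i=0\text{ off }S,&&\text{if }s>\sigma,
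\end{aligned}
\end{equation}
and let $Q_S^{p,q}=\bigotimes_i m_{\theta_i}$. In words, nodes are added to or removed from $S$ with probability $u$, so that its expected size becomes $\sigma n$.

The \emph{oracle problem} is to test $m_\sigma^n$ against $\{Q_S^{p,q}:S\in\cS\}$ when $p$ and $q$ are known. Errors $(a,\beta)$ are \emph{attainable} for $(p,q)$ if some test $\psi$ has $\mE_{m_\sigma^n}\psi\le a$ and $\max_S\mE_{Q_S^{p,q}}(1-\psi)\le\beta$. The oracle risk $R(\cS,\sigma;p,q)$ is the infimum of $a+\beta$ over attainable errors.

If all sets have size $k$, we take $\sigma=k/n$ and write $R_n(p,q)$ for the oracle risk. In this case $Q_S^{p,q}=P_S^{p,q}$, so the alternatives are unchanged.

\subsection{Preliminaries of Channel Comparison}

The information carried by a pair of distributions is measured by
\[
I_{p,q}(t)=\int\frac{(dq-dp)^2}{dm_t},\qquad 0\le t\le1,
\]
the Fisher information of the family $m_t$. It is convex in $t$, is at least $\|q-p\|_1^2$, and does not increase when the samples pass through a channel. Its values at $0$ and $1$ are $\chi^2(q\|p)$ and $\chi^2(p\|q)$. We call $(p,q)$ \emph{regular} if $p\ne q$ and both values are finite. Then $I_{p,q}$ is continuous on $[0,1]$ by dominated convergence.

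The \emph{thinned} pair $(p^\varepsilon,q^\varepsilon)$ is obtained by replacing the sample with an erasure symbol with probability $\varepsilon$. Its information is $(1-\varepsilon)I_{p,q}$.

\begin{lemma}\label{lem:ln}
Suppose $I_{p^\circ,q^\circ}\le I_{p',q'}$ on $(0,1)$, where the pairs may be defined on different spaces. For any $\cS$, $\sigma$ and $a,\beta>0$, if $(a,\beta)$ is attainable for $(p^\circ,q^\circ)$, then $(4a,4\beta)$ is attainable for $(p',q')$.
\end{lemma}

Fix a measurable injection of the sample space into $\{0,1\}^{\mathbb N}$. For $L\ge2$, the \emph{quantizer of resolution} $L$ outputs the first $L$ bits of the sample with probability $1-1/L$, and otherwise a uniformly random string of $L$ bits. Let $p_L$ and $q_L$ be its output distributions. They give mass at least $1/(L2^L)$ to every string.

\begin{definition}
The pair $(p,q)$ \emph{dominates} $(p^\circ,q^\circ)$ \emph{at resolution} $L$ if
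\[
I_{p^\circ,q^\circ}(t)\le(1-1/L)\,I_{p_L,q_L}(t)\qquad\text{for }0<t<1.
\]
\end{definition}

\begin{lemma}\label{lem:quant}
If $(p,q)$ is regular and $0<\varepsilon<1$, there is an $L$ such that $(p,q)$ dominates at resolution $L$ every pair with information at most $(1-\varepsilon)I_{p,q}$. In particular, it dominates $(p^\varepsilon,q^\varepsilon)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:prelim}.

\section{Arbitrary Network}\label{sec:main}

\subsection{Test and Performance}

Suppose that an oracle test $\psi$ is available for a reference pair with pooled distribution $w$, and that a channel $K$ maps the true pair to the reference pair. We could pass each sample through $K$ and apply $\psi$. Given the data $x$, this rejects with probability $K^{\otimes n}\psi(x)$. Since $K$ is unknown, we maximize over the channels that map the histogram of $x$ approximately to $w$.

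Let $A$ be an alphabet with $d$ letters, and fix $0<\kappa\le1/d$ and $0<\eta\le1/8$. Let $w$ be a distribution on $A$ with full support. A distribution $r$ on $A$ and a channel $K$ from $A$ to $A$ are \emph{admissible} if
\[
\min_x r(x)\ge\kappa,\qquad rK=w,\qquad K(x,y)\ge\eta w(y)\ \text{ for all }x,y\in A.
\]
For $x\in A^n$ with empirical distribution $\hat r_x$, define
\[
M_{w,\tau}\psi(x)=\sup\big\{K^{\otimes n}\psi(x):\ (r,K)\text{ admissible},\ \|\hat r_x-r\|_2\le\tau/\sqrt n\big\},
\]
where an empty supremum is zero.

\begin{lemma}[Maximal Inequality]\label{lem:max}
There is a constant $C=C(d,\kappa,\eta)$ such that, for all $n$, $w$, $\tau\ge1$, $\psi:A^n\to[0,1]$ and all distributions $r_0$ on $A$,
\[
\mE_{r_0^n}(M_{w,\tau}\psi)^2\le e^{C\tau^2}\,\mE_{w^n}\psi^2 .
\]
\end{lemma}

The next lemma shows that a bounded number of reference pairs suffices, however weak the signal. We describe a pair by its pooled distribution $w$ and its difference $h$, so that the pair is $(w-\sigma h,\,w+(1-\sigma)h)$.

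\begin{lemma}\label{lem:cover}
Let $\cG$ be any set of points $(w,h)$, where $w$ is a distribution on $A$ with $\min w\ge\kappa$ and $\sum_xh(x)=0$. Suppose $\inf_{\cG}\|h\|_1>0$. Then $\cG$ has a subset $\cG^*$ of at most $N=N(d,\kappa,\eta)$ points with the following property. Whenever $(w,(1-4\eta)h)\in\cG$, there are $(w^*,h^*)\in\cG^*$ and a channel $K$ with
\[
wK=w^*,\qquad hK=h^*,\qquad K(x,y)\ge\eta w^*(y)\ \text{ for all }x,y.
\]
\end{lemma}

These lemmas are proved in Appendix~\ref{app:max}. We now construct the test, given $n$, $\cS$, $\sigma$ and $\alpha\in(0,1)$. For each $L\ge2$ take
\[
A=\{0,1\}^L,\qquad \kappa=\frac1{L2^L},\qquad\eta=\frac{\kappa}{12L},
\]
and let $C$ and $N$ be the corresponding constants. Choose $C_L\ge1$, depending only on $L$, such that
\begin{equation}\label{eq:CL}
16Ne^{4Cj}\,2^{-jC_L}\le2^{-L-j}\qquad\text{for all }j\ge1.
\end{equation}

For $j\ge4$, put $\beta_j=2^{-j}$ and $\tau_j=1+\sqrt j$. Let $\cG_{L,j}$ consist of the points $(w,h)$ with $\min w\ge\kappa$ that describe a pair on $A$ for which the errors $(4\alpha\beta_j^{C_L},4\beta_j)$ are attainable. These errors sum to at most $1/2$, while the total variation distance between $w^n$ and any alternative is at most $n\|h\|_1/2$. Hence $\|h\|_1\ge1/n$ on $\cG_{L,j}$, and Lemma~\ref{lem:cover} provides a subset $\cG^*_{L,j}$. For each of its points, fix a test $\psi_{L,j,w,h}$ attaining these errors.

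Let $X^{(L)}$ be the vector of samples quantized at resolution $L$. The test $\phi$ is
\begin{equation}\label{eq:test}
\begin{cases}
\text{decide }H_1,&\text{if }M_{w,\tau_j}\psi_{L,j,w,h}(X^{(L)})\ge\frac12\text{ for some }L,\ j\text{ and }(w,h)\in\cG^*_{L,j},\\
\text{decide }H_0,&\text{otherwise.}
\end{cases}
\end{equation}
It uses no information about $p$ or $q$.

\begin{theorem}\label{thm:main}
For every $n$, $\cS$, $\sigma$ and $\alpha$, the test \eqref{eq:test} has level $\alpha$. Suppose $(p,q)$ dominates $(p^\circ,q^\circ)$ at resolution $L$. If $\beta>0$ and the errors $(\alpha\beta^{C_L},\beta)$ are attainable for $(p^\circ,q^\circ)$, then
\[
e(\phi;p,q)\le18\beta .
\]
In particular,
\begin{equation}\label{eq:risk}
e(\phi;p,q)\le18\left(\frac{R(\cS,\sigma;p^\circ,q^\circ)}{\alpha}\right)^{1/C_L}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

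For a fixed small $\beta$, the type I error is therefore within a constant factor of the oracle's, even when the latter is exponentially small. For fixed distributions, one can also let the level tend to zero without knowing how fast the oracle risk decays.

\begin{corollary}\label{cor:cons}
For any sequences $\cS_n$ and $\sigma_n$ there are levels $\alpha_n\to0$ with the following property. The tests \eqref{eq:test} are consistent at every $(p,q)$ that dominates, at some resolution, a pair $(p^\circ,q^\circ)$ with $R(\cS_n,\sigma_n;p^\circ,q^\circ)\to0$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{Necessary Conditions}

Suppose that all sets in $\cS_n$ have the same size. Any test of level $\alpha$ can be used in the oracle problem, so it satisfies
\[
e(\phi;p,q)\ge R_n(p,q)-\alpha .
\]
Together with Corollary~\ref{cor:cons} and Lemma~\ref{lem:quant}, this proves the following theorem.

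\begin{theorem}[Optimality]\label{thm:opt}
For each $n$, let $\cS_n$ be any family of sets of equal size.
\begin{enumerate}
\item[(a)] There is one valid sequence of tests that is consistent at every regular pair $(p,q)$ such that $R_n(p^\varepsilon,q^\varepsilon)\to0$ for some $\varepsilon>0$.
\item[(b)] If $R_n(p,q)\not\to0$, no valid sequence of tests is consistent at $(p,q)$, even one designed for this pair.
\end{enumerate}
\end{theorem}

To read this as a sharp threshold, fix a regular pair and let each node deliver its sample only with probability $\gamma$. Let $\gamma^*$ be the infimum of the rates at which some valid sequence that knows $p$, $q$ and $\gamma$ is consistent. The sequence in (a), built on the sample space with an erasure symbol added, is consistent for every $\gamma>\gamma^*$.

Neither the thinning nor the regularity in (a) can be dropped.

\begin{proposition}\label{prop:limits}
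On an uncountable sample space, in each of the following cases there are families $\cS_n$ of sets of equal size and a collection of pairs such that no sequence of tests is consistent at all of the pairs:
\begin{enumerate}
\item[(a)] every pair is regular and has $R_n(p,q)\to0$;
\item[(b)] every pair has $R_n(p^{\varepsilon},q^{\varepsilon})\to0$ with $\varepsilon=1/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:ex}.
\end{proof}

\section{Generalization to Other Settings}\label{sec:gen}

\subsection{Detecting Structures of Different Sizes}

When the sizes vary, knowledge of $p$ and $q$ has a real use. The histogram then reveals $|S|$ approximately, and $|S|$ may reveal where to look.

\begin{proposition}\label{prop:sizes}
There are families $\cS_n$ such that for every $p\ne q$ some valid sequence of tests is consistent at $(p,q)$, but no sequence is universally consistent.
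\end{proposition}
\begin{proof}
See Appendix~\ref{app:ex}.
\end{proof}

This advantage is removed by rounding the sizes. For an even integer $J$, assign to a set with $s=|S|/n$ the value $\sigma=\lceil Js\rceil/J$ if $s\le1/2$, and $\sigma=\lfloor Js\rfloor/J$ otherwise. The probability $u$ in \eqref{eq:pad} is then at most $2/J$. Let $\cS_{n,\sigma}$ be the subfamily assigned to $\sigma$, and put
\[
R_n^J(p,q)=\max_\sigma R(\cS_{n,\sigma},\sigma;p,q),
\]
where an empty subfamily has risk zero.

\begin{theorem}[Optimality]\label{thm:sizes}
Let $\cS_n$ be arbitrary families.
\begin{enumerate}
\item[(a)] There is one valid sequence of tests with the following property. If $(p,q)$ is regular and $R^J_n(p^\varepsilon,q^\varepsilon)\to0$ for some even $J$ and some $\varepsilon>0$, then the sequence is consistent at $(m_{t_0},m_{t_1})$ for all $(t_0,t_1)$ in a neighborhood of $(0,1)$ in $[0,1]^2$. In particular, it is consistent at $(p,q)$.
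\item[(b)] If any valid sequence is consistent on such a neighborhood, then $R_n^J(p,q)\to0$ for every sufficiently large even $J$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sizes}.
\end{proof}

\subsection{Universal Consistency}

The next theorem addresses the question of \cite{ZLP} for all geometries. It needs no regularity and no thinning. In the oracle problem that appears in it, the null hypothesis is that all nodes toss fair coins.

\begin{theorem}[Universal Consistency]\label{thm:univ}
For arbitrary families $\cS_n$, a universally consistent sequence of tests exists if and only if
\begin{equation}\label{eq:coins}
R\big(\cS_n,\tfrac12;\Ber(\tfrac12-\delta),\Ber(\tfrac12+\delta)\big)\to0\qquad\text{for every }\delta\in(0,\tfrac12).
\end{equation}
It can then be taken to be valid. If the sets in each $\cS_n$ have equal size, it exists if and only if for every $p\neq q$ some valid sequence is consistent at $(p,q)$.
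\end{theorem}
\begin{proof}
See Appendix~\ref{app:sizes}.
\end{proof}

\subsection{Comparison with Parametric Models}

In the \emph{parametric problem} one tests the known null $p^n$ against $\{P_S^{p,q}:S\in\cS\}$. For fixed $p\ne q$ and sets much larger than $\sqrt n$, this is solved by counting the samples that fall in an event whose probabilities under $p$ and $q$ differ. Such a test ignores the geometry and has no nonparametric counterpart. The next theorem bounds the advantage of knowing the null.

\begin{theorem}\label{thm:par}
Let $k=\max_{S\in\cS}|S|$ and $\chi^2(q\|p)<\infty$. If a test for the parametric problem has type I and type II errors at most $a>0$ and $\beta>0$, then
\begin{equation}\label{eq:par}
R(\cS,k/n;p,q)\le2\beta+\sqrt{2a}\,\exp\Big(\frac{k^2\chi^2(q\|p)}{2n}\Big).
\end{equation}
\end{theorem}

In the following corollaries, $k_n$ is the largest size in $\cS_n$, and the test \eqref{eq:test} is used with $\sigma=k_n/n$.

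\begin{corollary}\label{cor:fixed}
Suppose $k_n=O(\sqrt n)$. The tests of Corollary~\ref{cor:cons} are consistent at every regular pair for which the parametric problem admits consistent tests after some thinning. Moreover, let $\mu^*$ be the infimum of the shifts $\mu>0$ for which the parametric problem with $(\mathcal N(0,1),\mathcal N(\mu,1))$ admits consistent tests. Then the same tests are consistent at this pair for every $\mu>\mu^*$.
\end{corollary}

This covers, for example, the oriented paths of length $k_n$ in a lattice cube of side $k_n$, in any dimension at least two. The value of $\mu^*$ need not be known.

\begin{corollary}\label{cor:weak}
Suppose $\mu_n\to0$ and the parametric problem with $(\mathcal N(0,1),\mathcal N(\mu_n,1))$ admits errors $(a_n,\beta_n)$ with $\beta_n\to0$ and $a_n\exp(2k_n^2\mu_n^2/n)\to0$. Let $(P_\vartheta)$ be any family that is differentiable in quadratic mean at $0$, with Fisher information $F>0$. If $\vartheta_n\to0$ and $F\vartheta_n^2\ge(1+\varepsilon)\mu_n^2$ for some $\varepsilon>0$, then the test \eqref{eq:test} at any fixed level satisfies $e(\phi_n;P_0,P_{\vartheta_n})\to0$.
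\end{corollary}

Theorem~\ref{thm:par} and its corollaries are proved in Appendix~\ref{app:par}.

As a simple illustration, take sets of equal size with $1\ll\log|\cS_n|\ll k_n\ll n$. If $k_n\mu_n^2=(2+\varepsilon)\log|\cS_n|$, a union bound gives a Gaussian scan with $a_n\le|\cS_n|^{-c}$ for some $c>0$ and $\beta_n\to0$. Since $k_n^2\mu_n^2/n=o(\log|\cS_n|)$, the test \eqref{eq:test} has power tending to one whenever $\vartheta_n\to0$ and
\[
\liminf_n \frac{k_nF\vartheta_n^2}{\log|\cS_n|}>2 .
\]
For intervals, where $|\cS_n|\le n$, this gives the oracle constant of \cite{ACTW} without any knowledge of the model or its score function.

\section{Conclusion}\label{sec:con}

For every family of structures of equal size and every regular pair of distributions, one nonparametric test attains the threshold of the best valid test designed for that pair. For structures of different sizes, the only additional loss is the size information in the histogram. We have not addressed efficient computation, localization of the structure, or signals whose strength grows with $n$, for which the required resolution need not stay bounded.

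\appendix
\bigskip
\noindent{\Large\bf Appendix}

\section{Proofs of Lemmas~\ref{lem:ln} and \ref{lem:quant}}\label{app:prelim}

We use the minimax theorem in the following form. If finitely many risks are affine in the test, then the smallest possible maximum risk equals the largest Bayes risk over priors. For our error probabilities the minimum is attained, since the tests form a convex weak* compact set.

\begin{proof}[Proof of Lemma~\ref{lem:ln}]
Let $V$ be the channel $0\mapsto p^\circ$, $1\mapsto q^\circ$, and let $W$ be the channel $0\mapsto p'$, $1\mapsto q'$. Each hypothesis in the oracle problem is obtained by passing random labels in $\{0,1\}^n$ through the channel. The law of the labels does not depend on the pair.

For finite measures put $H(P,Q)=\int dP\,dQ/(dP+dQ)$. Then
\begin{equation}\label{eq:H}
H(P,Q)\le\int\min(dP,dQ)\le2H(P,Q).
\end{equation}
We claim that for all finite measures $\mu,\nu$ on $\{0,1\}^n$,
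\begin{equation}\label{eq:tensor}
H(\mu W^{\otimes n},\nu W^{\otimes n})\le H(\mu V^{\otimes n},\nu V^{\otimes n}).
\end{equation}
For $n=1$ and nonzero measures, write $\mu=c_1\Ber(t_1)$ and $\mu+\nu=c\,\Ber(t)$. If $0<t<1$, then
\[
H(\mu V,\nu V)=c_1-\frac{c_1^2}{c}\big(1+(t_1-t)^2I_{p^\circ,q^\circ}(t)\big),
\]
and likewise for $W$, which proves the claim. If $t\in\{0,1\}$, the value does not depend on the channel.

For general $n$, replace $V$ by $W$ one coordinate at a time. At coordinate $i$, fix the other outputs, multiply $\mu$ and $\nu$ by the conditional densities of those outputs, and sum over the other labels. This gives two finite measures on the $i$th label. Apply the case $n=1$ to them and integrate over the other outputs. This proves \eqref{eq:tensor}.

Now let $\lambda=\beta/a$ and let $\pi$ be a prior on $\cS$. Take $\mu$ to be $\lambda$ times the null law of the labels, and $\nu$ the $\pi$-mixture of their alternative laws. The middle term of \eqref{eq:H} is the smallest value of $\lambda$ times the type I error plus the $\pi$-average type II error. For $V$ it is at most $2\beta$. By \eqref{eq:H} and \eqref{eq:tensor}, for $W$ it is at most $4\beta$. The minimax theorem gives one test for $W$ for which this weighted sum is at most $4\beta$ at every $S$. Its errors are at most $(4a,4\beta)$.
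\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quant}]
The quantizer of resolution $L$ is obtained from that of resolution $L+1$ by dropping the last bit and then randomizing with probability $1/L^2$. Hence $I_{p_L,q_L}(t)$ is nondecreasing in $L$, and it is at most $I_{p,q}(t)$.

Keeping only the first $j$ output bits and letting $L\to\infty$ shows that the limit is at least the information in the first $j$ bits of the sample. This information is the second moment, under $m_t$, of the conditional expectation of $(dq-dp)/dm_t$ given those bits. It tends to $I_{p,q}(t)$ as $j\to\infty$ by martingale convergence.

By Dini's theorem, $I_{p_L,q_L}\to I_{p,q}$ uniformly on $[0,1]$. The limit is bounded away from zero, so $(1-1/L)I_{p_L,q_L}\ge(1-\varepsilon)I_{p,q}$ for large $L$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:max} and \ref{lem:cover}}\label{app:max}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
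Partition $\mathbb R^d$ into a grid of cubes of side $\eta\kappa/\sqrt n$. In each cube $\Gamma$ that contains a distribution with all masses at least $\kappa$, fix one such distribution $\rho=\rho_\Gamma$, and discard the other cubes. Let $\cK_\Gamma$ be the set of channels $K$ such that $(r,K)$ is admissible for some $r\in\Gamma$. In the first three steps we prove
\begin{equation}\label{eq:local}
\mE_{\rho^n}\sup_{K\in\cK_\Gamma}|K^{\otimes n}\psi|^2\le c_1\,\mE_{w^n}\psi^2,\qquad c_1=e^{16}(4/\eta)^{2d^2}.
\end{equation}

\emph{Step 1: coordinates.} Let $L_0^2(w)$ and $L^2_0(\rho)$ be the complex spaces of functions on $A$ with mean zero. A complex $d\times d$ matrix $K$ whose rows sum to one is determined by the linear maps
\[
b(f)=\rho Kf\in\mathbb C,\qquad Bf=Kf-b(f)\in L_0^2(\rho),\qquad f\in L_0^2(w).
\]
The correspondence $K\leftrightarrow(b,B)$ is an affine bijection onto a complex vector space of dimension $d(d-1)$. We use operator norms for $b$ and $B$.

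Let $(r,K)$ be admissible with $r\in\Gamma$. Then $|\rho(x)-r(x)|\le\eta r(x)/\sqrt n$ for every $x$. Also $K(x,\cdot)=(1-\eta)K_0(x,\cdot)+\eta w$, where $K_0$ is a channel with $rK_0=w$. For $f\in L^2_0(w)$ of norm one, we get $rKf=0$, and Jensen's inequality gives $\|Kf\|_{L^2(r)}\le1-\eta$. Therefore
\[
|b(f)|=|(\rho-r)Kf|\le\frac\eta{\sqrt n},\qquad
\|Bf\|^2\le\|Kf\|^2_{L^2(\rho)}\le(1+\eta)(1-\eta)^2\le1-\eta .
\]
In particular $\|B\|\le1-\eta/2$. Define
\[
U=\Big\{\|b\|\le\frac{\eta}{\sqrt n},\ \|B\|\le\frac\eta4\Big\},\qquad
\Omega=\Big\{\|b\|\le\frac{2\eta}{\sqrt n},\ \|B\|\le1-\frac\eta4\Big\}.
\]
In these coordinates, $K+U\subset\Omega$ for every $K\in\cK_\Gamma$. By scaling, the ratio of Lebesgue volumes satisfies $|\Omega|/|U|\le(4/\eta)^{2d^2}$.

\emph{Step 2: tensor powers are bounded on $\Omega$.} Let $K\in\Omega$ and $\gamma=\eta/4$. For $c\in\mathbb C$ and $f\in L^2_0(w)$, the Cauchy--Schwarz inequality gives
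\begin{align*}
\|K(c+f)\|^2_{L^2(\rho)}&=|c+b(f)|^2+\|Bf\|^2\\
&\le\Big(1+\frac{\|b\|^2}\gamma\Big)\big(|c|^2+\gamma\|f\|^2\big)+(1-\gamma)\|f\|^2\\
&\le\Big(1+\frac{16}n\Big)\|c+f\|^2_{L^2(w)}.
\end{align*}
Norms of operators between Hilbert spaces multiply under tensor products. Hence
\begin{equation}\label{eq:norm}
\mE_{\rho^n}|K^{\otimes n}\psi|^2\le e^{16}\,\mE_{w^n}\psi^2\qquad\text{for all }K\in\Omega.
\end{equation}

\emph{Step 3: the mean value property.} For fixed $x\in A^n$, the function $K\mapsto K^{\otimes n}\psi(x)$ is a polynomial in the complex coordinates $(b,B)$. The set $U$ is invariant under multiplication by complex numbers of modulus one, so every homogeneous polynomial of positive degree integrates to zero over $U$. The value of our polynomial at $K$ thus equals its average over $K+U$. By Jensen's inequality and Step 1,
\[
\sup_{K\in\cK_\Gamma}|K^{\otimes n}\psi(x)|^2\le\frac1{|U|}\int_\Omega|K^{\otimes n}\psi(x)|^2\,dK .
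\]
Taking expectations under $\rho^n$ and using \eqref{eq:norm} proves \eqref{eq:local}.

\emph{Step 4: change of measure.} Call $\Gamma$ active at $x$ if it contains a point within distance $\tau/\sqrt n$ of $\hat r_x$. Then
\begin{equation}\label{eq:active}
(M_{w,\tau}\psi(x))^2\le\sum_{\Gamma\text{ active at }x}\ \sup_{K\in\cK_\Gamma}|K^{\otimes n}\psi(x)|^2 .
\end{equation}
Each cube has diameter at most $1/\sqrt n$, so $\|\hat r_x-\rho_\Gamma\|_2\le2\tau/\sqrt n$ for active $\Gamma$. The bound $D\le\chi^2$ and Pinsker's inequality give
\[
nD(\hat r_x\|\rho_\Gamma)\le\frac{4\tau^2}\kappa,\qquad
nD(\hat r_x\|r_0)\ge\frac n2\|\hat r_x-r_0\|_2^2\ge\frac n4\|\rho_\Gamma-r_0\|_2^2-2\tau^2 .
\]
Consequently, for active $\Gamma$,
\[
\frac{r_0^n(x)}{\rho_\Gamma^n(x)}=e^{nD(\hat r_x\|\rho_\Gamma)-nD(\hat r_x\|r_0)}\le e^{6\tau^2/\kappa}\,e^{-n\|\rho_\Gamma-r_0\|_2^2/4}.
\]
Summing over the grid one coordinate at a time,
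\[
\sum_\Gamma e^{-n\|\rho_\Gamma-r_0\|_2^2/4}\le\Big(1+2\sum_{i\ge0}e^{-\eta^2\kappa^2i^2/4}\Big)^d=:c_2 .
\]
Multiply \eqref{eq:active} by $r_0^n(x)$, sum over $x$, and apply \eqref{eq:local}. The result is
\[
\mE_{r_0^n}(M_{w,\tau}\psi)^2\le c_1c_2\,e^{6\tau^2/\kappa}\,\mE_{w^n}\psi^2 .
\]
Since $\tau\ge1$, we may take $C=6/\kappa+\log(c_1c_2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Partition $[-1,1]^{2d}$ into $N$ cubes of side at most $\eta\kappa/3$. Group the points of $\cG$ according to the cube containing $(w,h/\|h\|_1)$. From each nonempty group choose one point whose norm $\|h\|_1$ is at most $1+2\eta$ times the infimum over the group. These points form $\cG^*$.

Let $(w,(1-4\eta)h)\in\cG$, and let $(w^*,h^*)$ be the point chosen from its group. Put
\[
g=\frac h{\|h\|_1},\qquad g^*=\frac{h^*}{\|h^*\|_1},\qquad c=\frac{\|h^*\|_1}{\|h\|_1}\le(1+2\eta)(1-4\eta)\le1-2\eta .
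\]
Let $f=\operatorname{sgn}h-\mE_w\operatorname{sgn}h$. Then $|f|\le2$, $\sum_xw(x)f(x)=0$ and $\sum_xh(x)f(x)=\|h\|_1$. Define
\[
K(x,y)=w^*(y)+c\big(\mathbf 1\{x=y\}-w(y)\big)+cf(x)\big(g^*(y)-g(y)\big).
\]
The rows sum to one, $wK=w^*$, and $hK=ch+c\|h\|_1(g^*-g)=h^*$. Finally,
\[
K(x,y)\ge(1-c)w^*(y)-|w^*(y)-w(y)|-2|g^*(y)-g(y)|\ge2\eta w^*(y)-\eta\kappa\ge\eta w^*(y).\qedhere
\]
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:cons}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under any null distribution, $X^{(L)}$ is i.i.d. We have $\tau_j^2\le4j$ and $\psi^2\le\psi$. By Markov's inequality and Lemma~\ref{lem:max}, each event in \eqref{eq:test} has probability at most $4e^{4Cj}\cdot4\alpha\beta_j^{C_L}$. There are at most $N$ events for each $(L,j)$. By \eqref{eq:CL}, the type I error is at most $\alpha\sum_{L,j}2^{-L-j}\le\alpha$.

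For the type II error we may assume $\beta<1/18$. Choose $j$ with $\beta\le\beta_j<2\beta$. Then $j\ge4$, and $(\alpha\beta_j^{C_L},\beta_j)$ is attainable for $(p^\circ,q^\circ)$.

\emph{Step 1: a reference pair.} Put $h=q_L-p_L$ and $w=p_L+\sigma h$. The point $(w,(1-4\eta)h)$ describes the pair
\[
p'=(1-4\eta)p_L+4\eta w,\qquad q'=(1-4\eta)q_L+4\eta w .
\]
All masses of $p_L+th$ are at least $\kappa$, so $(1-t)p'+tq'\le(1+4\eta/\kappa)(p_L+th)$. Hence
\[
I_{p',q'}\ge\frac{(1-4\eta)^2}{1+4\eta/\kappa}\,I_{p_L,q_L}\ge\Big(1-\frac{12\eta}\kappa\Big)I_{p_L,q_L}=\Big(1-\frac1L\Big)I_{p_L,q_L}\ge I_{p^\circ,q^\circ}.
\]
By Lemma~\ref{lem:ln}, $(w,(1-4\eta)h)\in\cG_{L,j}$. Lemma~\ref{lem:cover} gives $(w^*,h^*)\in\cG^*_{L,j}$ and a channel $K_1$ with $wK_1=w^*$, $hK_1=h^*$ and $K_1(x,y)\ge\eta w^*(y)$. Write $\psi=\psi_{L,j,w^*,h^*}$.

\emph{Step 2: a channel for the true set.} Let $S$ be the anomalous set and $s=|S|/n$. The coordinates of $X=X^{(L)}$ are independent, and the average of their distributions is $r=p_L+sh$, whose masses are at least $\kappa$.

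Let $K_S$ be the channel that keeps its input with probability $1-u$, with $u$ as in \eqref{eq:pad}. Otherwise it outputs a fresh sample, from $q_L$ if $s\le\sigma$ and from $p_L$ if $s>\sigma$. It maps the distribution of $X_i$ to $p_L+\theta_ih=w+(\theta_i-\sigma)h$. Therefore $K=K_SK_1$ maps the distribution of $X_i$ to $w^*+(\theta_i-\sigma)h^*$.

The $\theta_i$ have average $\sigma$, so $rK=w^*$. Each row of $K$ is a mixture of rows of $K_1$. Thus $(r,K)$ is admissible for $w^*$. Moreover, $K^{\otimes n}$ maps the law of $X$ exactly to the alternative $Q_S$ of the reference pair. Hence $\mE[1-K^{\otimes n}\psi(X)]\le4\beta_j$, and Markov's inequality gives
\[
P\big(K^{\otimes n}\psi(X)<\tfrac12\big)\le8\beta_j .
\]

\emph{Step 3: the histogram.} We have $\mE\|\hat r_X-r\|_2^2\le1/n$, and changing one sample changes $\|\hat r_X-r\|_2$ by at most $\sqrt2/n$. McDiarmid's inequality \cite{McD} states that a function of $n$ independent variables with differences bounded by $c$ exceeds its mean by $z$ with probability at most $\exp(-2z^2/(nc^2))$. It gives
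\[
P\big(\|\hat r_X-r\|_2>\tau_j/\sqrt n\big)\le e^{-j}\le\beta_j .
\]
Outside the exceptional events of Steps 2 and 3, $M_{w^*,\tau_j}\psi(X)\ge1/2$ and the test rejects. The type II error is thus at most $9\beta_j\le18\beta$.

To obtain \eqref{eq:risk}, note that the hypothesis holds for every $\beta<1$ larger than $(R/\alpha)^{1/C_L}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cons}]
There are countably many pairs on finite alphabets with rational masses. By a diagonal argument, we can choose $\alpha_n\to0$ so slowly that $R(\cS_n,\sigma_n;p',q')/\alpha_n\to0$ for every rational pair whose oracle risk tends to zero.

Let $(p,q)$ dominate $(p^\circ,q^\circ)$ at resolution $L$, and let the oracle risk of $(p^\circ,q^\circ)$ tend to zero. Then $p^\circ\ne q^\circ$, so $p_L\ne q_L$. Thin $(p_L,q_L)$ with $\varepsilon=1/(2L)$. The resulting pair has positive masses, and its information $(1-\frac1{2L})I_{p_L,q_L}$ is bounded away from zero. A sufficiently close rational pair $(p',q')$ therefore satisfies
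\[
\Big(1-\frac1L\Big)I_{p_L,q_L}\le I_{p',q'}\le\Big(1-\frac1{3L}\Big)I_{p_L,q_L}.
\]
By the first inequality and Lemma~\ref{lem:ln}, its oracle risk tends to zero. By the second, and since $I_{p_L,q_L}$ is nondecreasing in $L$, it is dominated by $(p,q)$ at resolution $3L$. Now apply \eqref{eq:risk}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:sizes} and \ref{thm:univ}}\label{app:sizes}

Both necessary conditions rest on the following lemma.

\begin{lemma}\label{lem:conv}
Suppose $u\le\gamma\le1/2$ in \eqref{eq:pad} for all $S\in\cS$, where $\gamma>0$. Let $T$ be the set of $(t_0,t_1)$ with $0\le t_0<t_1\le1$, $t_0\le2\gamma$ and $t_1\ge1-2\gamma$. For every test $\phi$,
\[
R(\cS,\sigma;p,q)\le\frac2\gamma\int_0^1\mE_{m_t^n}\phi\,dt+\frac2{\gamma^2}\iint_Te(\phi;m_{t_0},m_{t_1})\,dt_0\,dt_1 .
\]
\end{lemma}
\begin{proof}
The oracle draws $(v_0,v_1)$ uniformly from $(0,\gamma)^2$. Independently at each node, it replaces the sample by a fresh one from $p$ with probability $v_0$, or from $q$ with probability $v_1$. It then applies $\phi$. The replacement maps $m_t$ to $m_{G(t)}$, where $G(t)=t+(1-t)v_1-tv_0$.

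The null becomes $m^n_{G(\sigma)}$, and $G(\sigma)$ has density at most $2/\gamma$. The alternative $Q^{p,q}_S$ equals $P_S^{m_x,m_y}$, where $(x,y)$ is $(u,1)$ or $(0,1-u)$. It becomes $P_S^{m_{G(x)},m_{G(y)}}$. The affine map $(v_0,v_1)\mapsto(G(x),G(y))$ takes values in $T$, and its Jacobian has absolute value $y-x\ge1/2$. So $(G(x),G(y))$ has density at most $2/\gamma^2$, whatever $S$ is. Averaging the errors of $\phi$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sizes}]
(a) For each $J$ and each of its values $\sigma$, Corollary~\ref{cor:cons} gives a valid sequence for $\cS_{n,\sigma}$; for an empty subfamily we never reject. Reject if any of the tests with $J\le J_n$ rejects, where $J_n\to\infty$ so slowly that the sum of their levels tends to zero.

By Lemma~\ref{lem:quant}, $(p,q)$ dominates $(p^{\varepsilon/2},q^{\varepsilon/2})$ at some resolution $L$. The information of the quantized pair obtained from $(m_{t_0},m_{t_1})$ is jointly continuous in $(t_0,t_1,t)$. Hence $(m_{t_0},m_{t_1})$ dominates $(p^\varepsilon,q^\varepsilon)$ at resolution $L$ for $(t_0,t_1)$ near $(0,1)$. Corollary~\ref{cor:cons} then applies to each of the finitely many subfamilies that belong to $J$.

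(b) Apply Lemma~\ref{lem:conv} to each subfamily with $\gamma=2/J$. For large $J$ the set $T$ lies in the given neighborhood, and both integrals tend to zero by bounded convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
For $\sigma=1/2$ we always have $u\le1/2$. Realize the Bernoulli pair on two points of the sample space. If a universally consistent sequence exists, Lemma~\ref{lem:conv} with $\gamma=1/2$ and bounded convergence give \eqref{eq:coins}.

Conversely, let $p\ne q$. For some $L$ we have $p_L\ne q_L$, and then $I_{p_L,q_L}\ge\|q_L-p_L\|_1^2>0$. The Bernoulli pair has information at most $4\delta^2/(1/4-\delta^2)$, so $(p,q)$ dominates it for small $\delta$. Under \eqref{eq:coins}, the valid sequence of Corollary~\ref{cor:cons} is therefore universally consistent.

Finally, let the sizes be equal. If each pair admits a valid consistent sequence, then $R_n\to0$ for all Bernoulli pairs by Theorem~\ref{thm:opt}(b). The preceding paragraph then applies with $\sigma=k/n$. The reverse implication holds because a universally consistent sequence can be taken to be valid.
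\end{proof}

\section{Proofs of Theorem~\ref{thm:par} and Its Corollaries}\label{app:par}

\begin{proof}[Proof of Theorem~\ref{thm:par}]
Let $\ell=dq/dp$. For a prior $\pi$ on $\cS$, consider the event
\[
E=\Big\{\sum_S\pi(S)\prod_{i\in S}\ell(Y_i)>\beta/a\Big\}.
\]
Rejecting on $E$ minimizes $\beta/a$ times the type I error plus the average type II error in the parametric problem. This minimum is at most $2\beta$. Hence $p^n(E)\le2a$ and $\sum_S\pi(S)P_S^{p,q}(E^c)\le2\beta$.

With $\sigma=k/n$, the law $Q_S^{p,q}$ is obtained from $P_S^{p,q}$ by replacing some samples from $p$ with samples from $q$. The variable $\ell(Y)$ is stochastically larger under $q$ than under $p$, and $E$ is increasing in each $\ell(Y_i)$. Thus $\sum_S\pi(S)Q_S^{p,q}(E^c)\le2\beta$. By the Cauchy--Schwarz inequality,
\[
m_\sigma^n(E)^2\le p^n(E)\big(1+\sigma^2\chi^2(q\|p)\big)^n\le2a\exp\big(k^2\chi^2(q\|p)/n\big).
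\]
This bounds the Bayes risk for every $\pi$, and the minimax theorem gives \eqref{eq:par}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
The exponential in \eqref{eq:par} is bounded. The first statement therefore follows from Lemma~\ref{lem:quant} and Corollary~\ref{cor:cons}.

For the second, choose $0<\mu'<\mu$ at which the parametric problem admits consistent tests. Let $I$ and $I'$ be the information functions of the two Gaussian pairs. A sample $Y'$ from the weaker pair is obtained by adding independent nondegenerate Gaussian noise to $(\mu'/\mu)Y$. With $g_t=(dq-dp)/dm_t$ and $Y\sim m_t$,
\[
I'(t)=\mE\big(\mE[g_t(Y)\mid Y']\big)^2<\mE g_t(Y)^2=I(t).
\]
The inequality is strict because $g_t$ is strictly increasing and $Y$ is not a function of $Y'$. Both functions are continuous on $[0,1]$, so $I'\le(1-\varepsilon)I$ for some $\varepsilon>0$. The same argument now applies.
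\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
By convexity, the Gaussian pair has information at most $e^{\mu_n^2}-1=(1+o(1))\mu_n^2$, which is also its chi-square divergence. By \eqref{eq:par}, its oracle risk tends to zero.

Let $g$ be the score of the family at $0$. Differentiability in quadratic mean gives $P_\vartheta(E)=P_0(E)+\vartheta\int_Eg\,dP_0+o(\vartheta)$ for each event $E$. At a fixed resolution $L$, the quantized version of $(P_0,P_\vartheta)$ therefore has information $(F_L+o(1))\vartheta^2$ uniformly in $t$, where $F_L$ is the Fisher information of the quantized family. The martingale argument in the proof of Lemma~\ref{lem:quant}, applied to $g$, gives $F_L\to F$.

Choose $L$ with $(1-1/L)F_L>F/(1+\varepsilon)$. Then $(P_0,P_{\vartheta_n})$ dominates the Gaussian pair at this fixed resolution for all large $n$, and \eqref{eq:risk} applies.
\end{proof}

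\section{Proofs of Propositions~\ref{prop:limits} and \ref{prop:sizes}}\label{app:ex}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
All uncountable standard Borel spaces are isomorphic. We may thus take a sample to be a sequence of independent coordinates $(U_i,V_i)\in\{1,\dots,N_i\}\times\{-1,1\}$. Under $p$ they are uniform. Given sign functions $\xi_i:\{1,\dots,N_i\}\to\{-1,1\}$, under $q_\xi$ the variable $U_i$ is uniform and $\mE[V_i\mid U_i]=c_i\xi_i(U_i)$. In case (a) take $c_i=2^{-i}$. The pair is then regular, because $\prod(1+c_i^2)$ and $\prod(1-c_i^2)^{-1}$ converge. In case (b) take $c_i=1/2$.

Let $D_j$ be the relative entropy of the first $j$ coordinates of $q_\xi$ with respect to those of $p$. It is strictly increasing, with $D_0=0$. The likelihood ratio of these coordinates is bounded above and below, and its laws do not depend on $\xi$ or the $N_i$. The $j$th network consists of
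\[
M_j=\big\lceil\exp\big(k_j(D_{j-1}+D_j)/2\big)\big\rceil
\]
disjoint candidate sets of size $k_j$, so that $n_j=M_jk_j$. For all other $n$, let $\cS_n$ consist of one set of size $\lfloor n/2\rfloor$; along these $n$ the oracle risks tend to zero. Choose $k_j$ and $n_j$ increasing, with $k_j$ so large that the following two statements hold.

First, the oracle risk at $n_j$ is at most $1/j$, for $(p,q_\xi)$ in case (a) and for the thinned pair in case (b). To see this, use only the first $j$ coordinates in case (a) and the first $2j$ in case (b). The relative entropy per node is $D_j$ in both cases. Scan the likelihood ratios of the sets with threshold $e^{k_jz}$, where $(D_{j-1}+D_j)/2<z<D_j$. As $k_j\to\infty$, both parametric errors tend to zero, by Markov's inequality and the law of large numbers. Also $k_j^2/n_j\to0$, so Theorem~\ref{thm:par} applies.

Second, if only the first $j-1$ coordinates are altered on a uniformly chosen set, the resulting mixture is within $1/j$ of $p^{n_j}$ in total variation. To see this, set each set's likelihood ratio to zero when it exceeds $e^{k_jz}$, where now $D_{j-1}<z<(D_{j-1}+D_j)/2$. Under the null, the average of these truncated ratios has mean tending to one and variance at most $e^{k_jz}/M_j\to0$. The likelihood ratio of the mixture hence tends to one in $L^1$.

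Now put $N_i=2^ik_i^2$ and draw all values of $\xi$ as independent fair signs. With probability at least $1-2^{1-j}$, the $k_j$ anomalous samples have distinct values of $U_i$ for every $i\ge j$. On this event, after averaging over $\xi_j,\xi_{j+1},\dots$, their signs $V_i$ with $i\geq j$ are independent and fair. For any test at $n_j$, the sum of the two errors at $(p,q_\xi)$ therefore has average at least $1-1/j-2^{1-j}$ over $\xi$. By bounded convergence, this sum cannot tend to zero for every $\xi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sizes}]
For large $n$, let $M=\lfloor n^{1/4}\rfloor$, $l=\lfloor\sqrt{\log n}\rfloor$ and $k_j=j\lfloor n^{2/3}\rfloor$. Fix disjoint blocks $B_1,\dots,B_M$ of $l$ nodes. Let $\cS_n$ consist of all sets $S$ such that $B_j\subset S$ and $|S|=k_j$ for some $j\le M$.

Given $p\ne q$, choose an event $E$ with $\Delta=q(E)-p(E)>0$. Let $f$ be the frequency of $E$ outside all blocks. Under an alternative of index $j$,
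\[
f=p(E)+\Delta k_j/n+O_P(n^{-1/2})
\]
uniformly in $S$. The values $\Delta k_j/n$ have spacing of order $n^{-1/3}$, so the nearest index $\hat\jmath$ equals $j$ with probability tending to one. Reject if the frequency of $E$ in $B_{\hat\jmath}$ exceeds $f+\Delta/2$. Since $k_M/n\to0$ and $l\to\infty$, the type II error tends to zero. Under any null distribution, $\hat\jmath$ is independent of the samples in the blocks, and Chebyshev's inequality bounds the level by $O(1/(l\Delta^2))$.

It remains to show that \eqref{eq:coins} fails. In that oracle problem choose $j$ uniformly, and then $S$ uniformly among the sets of index $j$. Given $j$, the labels after equalization are all one on $B_j$ and are exchangeable on the other nodes. Their sum over those nodes is $k_j-l+\mathrm{Bin}(n-k_j,u)$, which has mean $n/2-l$ and variance $(1+o(1))n/4$. By the local limit theorem for binomial distributions, this law is within $o(1)$ of $\mathrm{Bin}(n-l,1/2)$ in total variation, uniformly in $j$.

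The mixture of alternatives is thus within $o(1)$ of the law of independent coins that have bias $\delta$ on a uniformly chosen block and are fair elsewhere. The chi-square divergence of this law from the null is $((1+4\delta^2)^l-1)/M\to0$. The oracle risk therefore tends to one, and Theorem~\ref{thm:univ} completes the proof.
\end{proof}

\end{document}
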